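# The Cost of a Very Large Barrier Update with Exact Line Search for $\mathscr P_*(\kappa)$-HLCP in Fixed Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract** We consider the interior-point method for the $\mathscr P_*(\kappa)$-horizontal linear complementarity problem generated by the kernel $(x-1)^2+x\log x+(x^{-p}-1)/p$, $p>0$. We ask how many exact line-search steps one barrier update can cost when the dimension $n$ is fixed and $R=1/(1-\theta)$ tends to infinity. Put $\nu=\frac{p+2}{2(p+1)}$. For every $\kappa>0$ and $n\ge46$, the worst case is $\Theta(R^\nu)$, even from the central path. For $\kappa=0$ it is $O(R^{\nu-a})$ with $a=a(n,p)>0$, but for $n\ge46$ it is still at least a positive power of $R$. The worst-case exponent therefore jumps at $\kappa=0$. For arbitrary starting points the same results hold for $n\ge4$, with the initial proximity in place of $R$. From the central path, short steps along the same directions need only $O(\log^2R)$ iterations.

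**Keywords** Horizontal linear complementarity problem, kernel function, large-update method, exact line search, lower bounds.

**AMS 2010 subject classifications** 90C33, 90C51, 90C60

## 1. Introduction

Given real $n\times n$ matrices $M,N$ and $q\in\mathbb R^n$, the horizontal linear complementarity problem (HLCP) asks for $z,w\in\mathbb R^n$ with

$$-Mz+Nw=q,\qquad (z,w)\ge0,\qquad zw=0. \tag{1.1}$$

It is a $\mathscr P_*(\kappa)$-HLCP, in the sense of Kojima et al. [5], if

$$-Mz+Nw=0\ \Longrightarrow\ z^Tw\ge-4\kappa\sum_{i:\,z_iw_i>0}z_iw_i. \tag{1.2}$$

The case $\kappa=0$ is called monotone.

Large-update methods multiply the barrier parameter by $1-\theta$ and then recenter. Their analysis by kernel functions goes back to Peng et al. [11] in 2002 and Bai et al. [2] in 2004. Wang and Bai [15] in 2009, and Lesaja and Roos [6] in 2010, extended it to $\mathscr P_*(\kappa)$ problems at the price of a factor $1+2\kappa$. In 2026, Ma et al. [7] obtained a short-step method whose bound grows only as $\sqrt{1+\kappa}$. In these results $\kappa$ enters as a multiplicative factor.

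In 2025, Mokrani, Chalekh and Djeffal [9] introduced the kernel

$$\psi(x)=(x-1)^2+x\log x+\frac{x^{-p}-1}{p},\qquad p>0. \tag{1.3}$$

Using step-size lemmas for linear optimization, they state a bound of order $\Psi_0^\nu$, free of $\kappa$, for recentering from proximity $\Psi_0$. Here and below,

$$\nu=\frac{p+2}{2(p+1)},\qquad R=\frac1{1-\theta}.$$

After an update, $\Psi_0$ has order $R$, so this bound deteriorates as $\theta\to1$. Their experiments, however, favor the largest values of $\theta$. This suggests a question. *In fixed dimension, and with the best step along each direction, is the growth $R^\nu$ real, and does the answer depend on $\kappa$?*

The lower bounds of Powell [13], Todd and Ye [14], Deza et al. [3] and Allamigeon et al. [1] use problems of growing size and do not address this question. To our knowledge it has not been studied. We prove the following for exact line search and every fixed $p>0$.

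- For every $\kappa>0$ and fixed $n\ge46$, one update costs $\Theta(R^\nu)$ steps in the worst case (Theorems 4.1 and 5.2).
- For $\kappa=0$ and every fixed $n$, it costs $O(R^{\nu-a})$ steps, with $a=a(n,p)>0$ (Theorem 4.2). This improves the exponent given by the standard analysis.
- For $\kappa=0$ and fixed $n\ge46$, it can still cost $\Omega(R^{\nu_0})$ steps (Theorem 5.2), where
$$\nu_0=\frac{\min\{p^2,(p+2)/3\}}{2(p+1)}.$$

These lower bounds start on the central path. If the inner loop may start anywhere, they hold for $n\ge4$ in terms of $\Psi_0$ (Theorem 5.1). Our examples use an orbit that repeats up to a permutation and a scaling. This device is familiar from the counterexamples of Powell [12] and Mascarenhas [8] for other algorithms.

Section 2 describes the algorithm and Section 3 collects estimates for the kernel. Section 4 proves the upper bounds, Section 5 constructs the examples, and Section 6 concludes.

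Products and quotients of vectors are componentwise, $e$ is the all-ones vector, and $\|\cdot\|$ is the Euclidean norm. We write $a\asymp b$ for $a=\Theta(b)$. Unless stated otherwise, implied constants may depend on $n,p,\kappa$ and the threshold $\tau$.

## 2. Preliminaries

### 2.1. The central path

A point is strictly feasible if it is positive and satisfies the linear equations in (1.1). Its $\mu$-proximity is

$$\Psi=\sum_i\psi(v_i),\qquad v=\sqrt{zw/\mu}.$$

The $\mu$-center is the strictly feasible point with $v=e$. Dividing $z,w,q$ by $\sqrt\mu$, we may assume that **$\mu=1$ during the inner loop under study**. We then write

$$u=zw=v^2,\qquad h(u)=\psi(\sqrt u),\qquad f(u)=-2uh'(u),\qquad r=-\psi'(v).$$

### 2.2. The search directions

The direction solves

$$-M\Delta z+N\Delta w=0,\qquad w\Delta z+z\Delta w=f(u). \tag{2.1}$$

The scaled vectors $d_z=v\Delta z/z$ and $d_w=v\Delta w/w$ satisfy $d_z+d_w=r$. Since $(d_z)_i(d_w)_i\le r_i^2/4$, condition (1.2) gives

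$$\|d_z\|^2+\|d_w\|^2\le(1+2\kappa)\|r\|^2. \tag{2.2}$$

The same inequality with zero right-hand side shows that (2.1) is nonsingular. Hence a solution $(z^+,w^+)$ of the linear equations in (1.1) equals $(z,w)+\alpha(\Delta z,\Delta w)$ if and only if

$$\frac{z_i^+}{z_i}+\frac{w_i^+}{w_i}=2-2\alpha h'(u_i)\qquad\text{for all }i. \tag{2.3}$$

Let $F(\alpha)$ be the proximity after a step of size $\alpha$. An *exact step* is a global minimizer of $F$ over the strictly feasible $\alpha\ge0$. It exists because $\psi$ tends to infinity at $0$ and at $\infty$.

### 2.3. The algorithm

> **Input:** $\varepsilon>0$, $\tau\ge1$, $0<\theta<1$, $\mu>0$ and a strictly feasible point.
>
> **While** $n\mu\ge\varepsilon$:
> 1. Replace $\mu$ by $(1-\theta)\mu$.
> 2. While $\Psi>\tau$, compute the search direction and take an exact step.

**Definition 2.1.** Let $\mathcal I_{n,\kappa}(B)$ be the largest number of steps in one inner loop, over all $n$-dimensional $\mathscr P_*(\kappa)$-HLCPs and all starting points with $\Psi\le B$. Let $\mathcal U_{n,\kappa}(R)$ be the largest number when the loop follows an update with $1-\theta=1/R$ from a point with $\Psi\le\tau$.

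The set $\{v:\Psi\le\tau\}$ is compact in $\mathbb R^n_{++}$, and $\psi$ grows quadratically. Therefore

$$\mathcal U_{n,\kappa}(R)\le\mathcal I_{n,\kappa}(CR),\qquad C=C(n,p,\tau). \tag{2.4}$$

## 3. Properties of the kernel function

With $u=v^2$, differentiation gives

$$\psi'(v)=2v-1+\log v-v^{-p-1},\qquad \psi''(v)=2+v^{-1}+(p+1)v^{-p-2},$$

$$h'(u)=1+\frac{\log v-1}{2v}-\frac1{2v^{p+2}},\qquad h''(u)=\frac{2-\log v+(p+2)v^{-p-1}}{4v^3}.$$

The numerator of $h''$ is $v\psi''-\psi'$. It is negative for large $v$, contrary to [9, (3.5)]. We therefore use no eligibility conditions, only the following facts.

**Lemma 3.1.** *With constants depending only on $p$:*

1. *$(v-1)^2\le\psi(v)\le\psi'(v)^2/4$.*
2. *$\psi''(v)+|\psi'(v)|/v=O(1+v^{-p-2})$, and $-\psi'(v)\ge v^{-p-1}-1$ for $v\le1$.*
3. *$h'(u)$ has the sign of $u-1$, and $-Cu^{-1-p/2}\le h'(u)\le2$.*
4. *As $u\to0$, $f(u)\sim u^{-p/2}$. As $u\to\infty$, $h'(u)=1+O(u^{-1/4})$ and $h''(u)\to0$.*
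5. *$h''(u)\ge\frac12u^{-2-p/2}$ for $u\le3$.*

*Proof.* Part 1 follows from $\psi''\ge2$ and $\psi(1)=\psi'(1)=0$, as in [9, Lemma 3.2]. The other parts are read off from the formulas above. □

## 4. Analysis of the algorithm

### 4.1. Bounds for every $\kappa$

In this subsection the constants depend only on $p$.

**Lemma 4.1.** *Let $\Psi\ge1$ and $\underline v=\min\{1,v_{\min}\}$. Then $\|r\|\ge2\sqrt\Psi$ and $\underline v^{-p-1}\le2\|r\|$. For a constant $c_0>0$, an exact step has size at least*

$$\alpha_*=\frac{c_0}{1+\kappa}\min\Big\{\frac{\underline v}{\|r\|},\ \underline v^{p+2}\Big\}=\Omega\Big(\frac{\|r\|^{-2\nu}}{1+\kappa}\Big),$$

*and it lowers $\Psi$ by at least $\alpha_*\|r\|^2/4$.*

*Proof.* The first two inequalities follow from Lemma 3.1(1),(2), and they give the stated order of $\alpha_*$.

For $\alpha\le\alpha_*$, (2.2) shows that $v_i+\alpha(d_z)_i$ and $v_i+\alpha(d_w)_i$ lie in $[v_i/2,3v_i/2]$. On that square the Hessian of $(a,b)\mapsto\psi(\sqrt{ab})$ has norm $O(\underline v^{-p-2})$. Thus

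$$F''(\alpha)=O\big((1+\kappa)\underline v^{-p-2}\|r\|^2\big).$$

Since $F'(0)=-\|r\|^2/2$, a small $c_0$ gives $F'\le-\|r\|^2/4$ on $[0,\alpha_*]$. □

The next bound is the standard one [6, 15], here for the kernel (1.3).

**Theorem 4.1.** *For $B\ge1$, $\mathcal I_{n,\kappa}(B)=O((1+\kappa)B^\nu)$.*

*Proof.* Each step lowers $\Psi$ by $\Omega(\Psi^{1-\nu}/(1+\kappa))$. So $O((1+\kappa)B^\nu)$ steps start with $B/2<\Psi\le B$. Sum over $B,B/2,B/4,\dots$ □

For comparison, we adapt the affine-scaling argument of Monteiro, Adler and Resende [10].

**Proposition 4.1.** *There are constants $c_1,C_1>0$ with the following property. After an update with $R\ge2$ from a $\mu$-center, take steps of size $\alpha=c_1/((1+\kappa)n\log R)$ while $u_{\min}\ge C_1$, and exact steps afterwards. Then the inner loop ends within $O((1+\kappa)n\log^2R)$ steps.*

*Proof.* Initially $u=Re$. While $u_{\max}\le2u_{\min}$ and $u_{\min}\ge C_1$, (2.2) gives

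$$(\Delta z_i/z_i)^2+(\Delta w_i/w_i)^2=O((1+\kappa)n).$$

The step is therefore strictly feasible, and

$$\log u_i^+=\log u_i-2\alpha+O(\alpha u_i^{-1/4})+O(\alpha^2(1+\kappa)n).$$

For large $C_1$ and small $c_1$, every $\log u_i$ falls by at least $\alpha$. So there are at most $1+\alpha^{-1}\log R$ such steps, and their error terms sum to $O(C_1^{-1/4}+c_1)<\frac12\log2$. By induction, $u_{\max}\le2u_{\min}$ persists. This phase ends with $\Psi=O(n)$, and Theorem 4.1 applies. □

### 4.2. A smaller exponent for monotone problems

Let $\kappa=0$. We study the *phase* consisting of the steps that start with $B/2<\Psi\le B$. Put

$$m=B^{-1/(2(p+1))},\qquad \alpha_0=m^{p+2}=B^{-\nu}, \tag{4.1}$$

so that $\alpha_0\sqrt B=m$ and $\alpha_0B=m^{-p}$. The *gain* of a step is its decrease of $\Psi$ divided by $m^{-p}$. The gains in a phase sum to at most $B^\nu$. We show that they cannot stay small on average.

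Below, $a>0$ is fixed, $a_0=a_0(p)$ is a small positive constant, and $B$ is large in terms of $n,p,a$. An exponent written $O(1)$ depends only on $p$. By (2.2), one step changes $v_i$ by at most $\alpha\|r\|$. It changes $z_i$ and $w_i$ by a relative amount of at most $\alpha\|r\|/v_i$.

**Lemma 4.2.** *If a step of the phase has gain at most $L$, where $B^a\le L\le B^{a_0}$, then*

$$v_{\min}=O(Lm),\qquad \|r\|\le L^{O(1)}\sqrt B,\qquad L^{-O(1)}\alpha_0\le\alpha\le2L^2\alpha_0.$$

*Proof.* By Lemma 4.1 and $\|r\|\ge\sqrt B$, the gain is

$$\Omega\big(\min\{\underline v/m,(\underline v/m)^{p+2}\}\big)\quad\text{and also}\quad\Omega\big((\|r\|/\sqrt B)^{p/(p+1)}\big).$$

This proves everything except the upper bound on $\alpha$. It also gives $H:=\sum v_i^{-p}=O(Lm^{-p})$.

Write

$$\Psi=G+\sum_i(v_i\log v_i-2v_i)+H/p+\text{const},\qquad G=z^Tw.$$

Then $G=\Psi+o(B)$, so $\sum f(u_i)\le-2G+n+H\le-(1-o(1))B$.

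Suppose that $\alpha>2\alpha'$, where $\alpha'=L^2\alpha_0$, and consider the step $\alpha'$. It changes $G$ by at most

$$\alpha'\sum_if(u_i)+\alpha'^2\|r\|^2/4\le-(1-o(1))L^2m^{-p}.$$

Every variable keeps at least half its value, so $H$ grows by $O(Lm^{-p})$. Each $v_i$ moves by at most $L^{O(1)}m\le1$, so the middle sum changes by $O(\log B)$. The step $\alpha'$ thus has gain greater than $L$, which contradicts the optimality of $\alpha$. □

A *window* is a sequence of consecutive steps of the phase. Fix an integer $A$ that is large in terms of $p$. An index $i$ is *frozen* in a window of length $L$ if $v_i\ge L^Am$ at its first point.

**Lemma 4.3.** *Let $\ell\ge B^a$ be an even integer, and suppose that $L=\ell^{4A^3}$ satisfies $L^2\le B^{a_0}$. Every window of length $L$ with average gain at most $\Lambda\le\ell/8$ contains a window of length $\ell$ with average gain at most $4\Lambda$ and strictly more frozen indices.*

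*Proof.* Let $J$ be the set of indices that are not frozen. For $x=(z,w)$ and $\bar x=(\bar z,\bar w)$, put

$$\langle x,\bar x\rangle=\frac12\sum_{i\in J}(z_i\bar w_i+\bar z_iw_i).$$

*Step 1: the frozen indices.* Every gain in the window is at most $L^2$, so $\sum\alpha\|r\|\le L^{O(1)}m$ by Lemma 4.2. For frozen $i$, therefore, $v_i\ge L^Am/2$ throughout, and $z_i,w_i$ vary by a relative amount $L^{O(1)-A}$. Such an index is frozen in every subwindow of length $\ell$, and it never attains $v_{\min}$ at the start of a step.

Let $\xi_i$ and $\bar r_i$ be the values of $\sqrt{w_i/z_i}$ and $r_i$ at the first point. For $m\le v\le1+\sqrt B$, both $\psi'(v)$ and $v\psi''(v)$ are $O(\sqrt B)$. Hence every search direction in the window satisfies

$$|\xi_i\Delta z_i+\Delta w_i/\xi_i-\bar r_i|\le\sqrt B/L,\qquad \bar r_i=O(\sqrt B)\qquad(i\notin J).$$

The same holds for convex combinations $D,\bar D$ of these directions. Monotonicity and the inequality $yy'\le(\xi_iy+y'/\xi_i)^2/4$ now give

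$$\langle D,D\rangle\ge-O(B),\qquad \langle D-\bar D,D-\bar D\rangle\ge-B/L. \tag{4.2}$$

*Step 2: a near return.* Cut the window into pieces of length $L_1=\ell^{4A}$, so that $L=L_1^{A^2}$. At least half of them have average gain at most $2\Lambda$. Call these pieces *slow*. In a slow piece each $v_i$ varies by at most $L_1^{O(1)}m$.

If a slow piece starts with $v_i\ge L_1^Am$ for some $i\in J$, then $i$ is frozen in all its subwindows of length $\ell$. One of them has average gain at most $2\Lambda$, and we are done. So assume that every slow piece starts with $v_i<L_1^Am$ for all $i\in J$.

For any two points of the phase, monotonicity gives $z^T\bar w+\bar z^Tw\le z^Tw+\bar z^T\bar w=O(B)$. All products are at least $B^{-O(1)}$. Hence $z_i/\bar z_i$ and $w_i/\bar w_i$ are at most $B^{O(1)}$, and the vector $(\lfloor\log_2z\rfloor,\lfloor\log_2w\rfloor)$ takes only $O(\log^{2n}B)$ values.

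Consequently, at least $\sqrt L+1$ slow pieces start with the same value of this vector. Let $x^*$ and $x^{**}$ be the first points of the earliest and the latest of them. Let $T$ be the sum of the step sizes between these points. Then $\bar D=(x^{**}-x^*)/T$ is a convex combination of search directions, and

$$T\ge\sqrt L\,L_1^{-O(1)}\alpha_0,\qquad |\bar D|\le x^*/T\quad\text{componentwise}. \tag{4.3}$$

*Step 3: the remaining products grow.* For any point $x$ of the piece starting at $x^*$, we have $\langle x,x\rangle\le4nL_1^{2A}m^2$. The first inequality in (4.2) gives $\langle x-x^*,x-x^*\rangle\ge-L_1^{O(1)}m^2$. Hence $\langle x,x^*\rangle\le L_1^{2A+O(1)}m^2$.

For a step $x^+=x+\alpha D$ in this piece, (4.2) and (4.3) yield

$$\begin{aligned}\alpha^2\langle D,D\rangle&=\alpha^2\langle D-\bar D,D-\bar D\rangle+2\alpha\langle x^+-x,\bar D\rangle-\alpha^2\langle\bar D,\bar D\rangle\\&\ge-L_1^{2A+O(1)}L^{-1/2}m^2\ \ge\ -m^2/L_1.\end{aligned}$$

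Therefore

$$\langle x^+,x^+\rangle-\langle x,x\rangle\ge\alpha\sum_{i\in J}f(u_i)-m^2/L_1.$$

All terms of the sum are positive, because $u_i<1$ for $i\in J$. At least $L_1/4$ steps in the first half of the piece have gain at most $\ell$. For each of them, Lemma 4.2 gives $\alpha f(u_{\min})\ge\ell^{-O(1)}m^2$. Throughout the second half, then,

$$\sum_{i\in J}v_i^2\ge\big(L_1\ell^{-O(1)}-1\big)m^2\ge n\ell^{2A}m^2.$$

So every subwindow of length $\ell$ in that half has a frozen index in $J$. One of these subwindows has average gain at most $4\Lambda$. □

**Theorem 4.2.** *For every $n$ and $p>0$ there is $a=a(n,p)>0$ such that*

$$\mathcal I_{n,0}(B)=O(B^{\nu-a}),\qquad \mathcal U_{n,0}(R)=O(R^{\nu-a}).$$

*Proof.* Take an even integer $\ell\in[B^a,2B^a]$ and put $L=\ell^{(4A^3)^{n+1}}$. Choose $a$ so small that $L^2\le B^{a_0}$. Let $\Lambda=\ell/(8\cdot4^n)$.

No window of length $L$ has average gain at most $\Lambda$. Otherwise, $n+1$ applications of Lemma 4.3 would produce $n+1$ frozen indices. The phase thus has at most $L+B^\nu/\Lambda=O(B^{\nu-a})$ steps. Sum over the phases, using Theorem 4.1 for bounded $B$, and apply (2.4). □

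## 5. Worst-case examples

We keep the notation $m$ from (4.1).

### 5.1. A three-dimensional block

Let $(Sy)_i=y_{i-1}$, with indices modulo $3$. For $d>0$ small and $c$ near $2$, put $b=c-d$. Define the matrix $P$ by $w=Pz$, where

$$z=(I+dS+cdS^2)y,\qquad w=(I+bS)y,\qquad y\in\mathbb R^3. \tag{5.1}$$

Expanding,

$$z^Tw=\tfrac c2(1+d+db)(e^Ty)^2+\Big(1+db-\tfrac c2(1+d+db)\Big)\|y\|^2. \tag{5.2}$$

As $(d,c)\to(0,2)$, $P$ tends to $I+2S$. This matrix has positive principal minors and quadratic form $(e^Tz)^2$.

**Lemma 5.1.** *Let $\kappa>0$. If $M_0$ has positive principal minors and $z^TM_0z\ge0$ for all $z$, then $[M,I]$ satisfies (1.2) for all $M$ near $M_0$.*

*Proof.* For a matrix with positive principal minors, $\max_iz_i(M_0z)_i>0$ whenever $z\ne0$ [4]. Let $\delta>0$ be the minimum of this function on the unit sphere. If $\|M-M_0\|\le\min\{\delta/2,2\kappa\delta\}$ and $\|z\|=1$, then $z^TMz\ge-2\kappa\delta$, while some $z_i(Mz)_i\ge\delta/2$. □

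We use coordinates $(s,X,E)$ defined by $y=s\,(1,\ dX,\ dE-dbX)$. Then

$$\begin{aligned}z&=s\big(1+d^3X+d^2E,\ \ d(1+(1-bcd)X+cdE),\ \ d(c+(d-b)X+E)\big),\\ w&=s\big(1-db^2X+dbE,\ \ b+dX,\ \ dE\big).\end{aligned} \tag{5.3}$$

For small $E$, the third product is much smaller than the other two. The next step will repair it, but the line search will continue until the second product is about as small. We therefore relabel after each step, putting $(z',w')=(Sz^+,Sw^+)$. This preserves (5.1).

With $\gamma_i=-2\alpha h'(u_i)$, the first two equations of (2.3) become

$$\frac{z_2'}{z_1}+\frac{w_2'}{w_1}=2+\gamma_1,\qquad \frac{z_3'}{z_2}+\frac{w_3'}{w_2}=2+\gamma_2. \tag{5.4}$$

For given $E'$ they are linear in $\lambda=s'/s$ and $\lambda X'$. Their coefficients extend analytically to $d=0$, where the equations read

$$c\lambda=2+\gamma_1,\qquad \lambda(c-cX'+E')=(2+\gamma_2)(1+X).$$

Thus $\lambda$ and $X'$ are analytic functions of $(X,E,E',\gamma_1,\gamma_2,d,c-2)$ near the origin. If $E=E'=\gamma_1=\gamma_2=0$ and $dX=0$, then $\lambda=2/c$ and $X'=-X$. Hence

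$$|\lambda-2/c|+|X'+X|=O\big(d|X|+E+E'+|\gamma_1|+|\gamma_2|\big). \tag{5.5}$$

The block will be part of a larger problem, subject to the following condition at the current iterate.

**(H)** On the block, $w=Pz$ and $\Delta w=P\Delta z$. For $0\le\alpha\le1/4$, the other coordinates stay positive, and their contribution to $F'(\alpha)$ lies in $[-3B,-B/2]$.

**Lemma 5.2.** *There are $K,\omega>0$, depending only on $p$, with the following property. Put $\hat\alpha=ds^2m^p$. Suppose that (H) holds and that*

$$d,\ |c-2|,\ |X|,\ E,\ \hat\alpha\le\omega,\qquad |\log(u_3/m^2)|\le K.$$

*Then an exact step satisfies $|\log(u_3'/m^2)|\le K$ and*

$$\alpha\asymp\hat\alpha,\qquad E'\asymp E,\qquad |\gamma_1|+|\gamma_2|=O\big(\hat\alpha+(dE)^{p/2}\big),$$

*with constants depending only on $p$.*

*Proof.* Treat $K$ as given and take $\omega$ small in terms of $K$ and $p$. By (5.3), $u_1\asymp s^2$, $u_2\asymp ds^2$ and $u_3\asymp d^2Es^2$. Thus

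$$ds^2\asymp\frac{m^2}{dE},\qquad m^{p+2}\asymp\hat\alpha\,dE. \tag{5.6}$$

In particular, $m$ is small and $f(u_3)u_3^{p/2}$ is close to $1$. Lemma 3.1(3) gives the bound on $\gamma_1,\gamma_2$ for every $\alpha=O(\hat\alpha)$.

We first locate the boundary. Put $\alpha=\sigma ds^2/f(u_3)$ with $1\le\sigma\le3$, and solve (5.4) with $E'=0$. By (5.5), $\lambda$ is close to $1$ and $X'$ is small. The third equation of (2.3) is

$$\frac{w_3z_1'+z_3w_1'-2u_3}{ds^2}=\sigma.$$

Its left side is continuous in $\sigma$ and close to $2$, so it holds for some $\sigma$. At the corresponding step $\bar\alpha\asymp\hat\alpha$, the variable $w_2$ vanishes and the other five are positive.

The feasible steps are therefore $\alpha=t\bar\alpha$ with $0\le t<1$. Up to small relative errors in the end values, the three pairs $(z_i,w_i)/s$ move linearly as follows:

$$(1,1)\to(d,2),\qquad (d,2)\to(2d,0),\qquad (2d,dE)\to(1,1).$$

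Now differentiate $F$ with respect to $t$. The coordinates outside the block contribute $-\Theta(\bar\alpha B)$, where $\bar\alpha B\asymp ds^2m^{-p-2}$. By (5.6), a block coordinate whose product is $\Omega(ds^2)$ contributes

$$O\big(s^2(1+(ds^2)^{-1-p/2})\big)=O(E\bar\alpha B).$$

This covers the first coordinate for all $t$, the second for $t\le1/2$, and the third for $t\ge1/2$. For $t\le1/2$ it is also an upper bound for the third, since $u_3$ increases and $h'\le2$.

So the minimizer has $t>1/2$. There the derivative of $u_2$ is $-\Theta(ds^2)$. The new value of $u_2$ is $u_3'$, so stationarity gives

$$-h'(u_3')\asymp\frac{\bar\alpha B}{ds^2}\asymp Bu_3^{p/2}.$$

The right side is large, hence $(u_3')^{-1-p/2}\asymp Bu_3^{p/2}$. The constants in these last relations do not depend on $K$. As $B=m^{-2p-2}$, we obtain

$$|\log(u_3'/m^2)|\le\frac p{p+2}|\log(u_3/m^2)|+C(p).$$

Choose $K=(p+2)C(p)/2$. Finally, $s'\asymp s$ and $z_3'\asymp ds$, so $u_3'\asymp u_3$ gives $E'\asymp E$. □

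### 5.2. Slow orbits

**Lemma 5.3.** *Fix a sufficiently small $d>0$, then a sufficiently small $\eta>0$, and let $c=2\exp(\eta)$. Put $p_0=\min\{2,p\}$ and $s_0=m\eta^{-1/p_0}$. Start the block with $s=s_0$, $X=0$ and $u_3=m^2$. For large $B$, all exact steps have size $O(B^{-\nu})$ for as long as (H) holds.*

*Proof.* Constants in this proof may depend on $d$. Put $t=1-d$ and $\xi=\eta+\log\lambda$. Up to terms of second order in $(X,E,E',\gamma_1,\gamma_2,\eta)$, equations (5.4) are

$$\begin{aligned}\xi+d\big[t^2X'+(3t+t^3)X+dE'-(1+t^2)E\big]&=\gamma_1/2,\\ \xi-tX'-(2t^2-1)X+\frac{E'}{1+t}-2dE&=\gamma_2/2.\end{aligned}$$

To the same order, subtraction gives

$$X'=-\Big(1-\frac{d^2(1+t^2)}{t+dt^2}\Big)X+O(E+E'+|\gamma_1|+|\gamma_2|). \tag{5.7}$$

The coefficient of $X$ has modulus less than $1$.

Next, multiply the first equation by $2t^2+t-1$, multiply the second by $d(t^3+t^2+3t)$, and add. The coefficients of $X$ and $X'$ become opposite, and those of $E$ and $E'$ sum to $-\frac32d+O(d^2)<0$. Hence there are constants $k_1,k_2$ and positive constants $A_0,A_1,A_2$ such that

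$$\Sigma=\log(s/s_0)+k_1X+k_2E$$

satisfies, again up to second-order terms,

$$\Sigma'-\Sigma=-\eta+A_0E+A_1\gamma_1+A_2\gamma_2. \tag{5.8}$$

We claim that the conditions

$$|\Sigma|\le K_1,\qquad |X|\le K_2\eta,\qquad E\le\omega,\qquad |\log(u_3/m^2)|\le K \tag{5.9}$$

are preserved, if we choose successively $K_1$ large, $K_2$ large, $\eta$ small and $B$ large. They hold initially.

Under (5.9) we have $s\asymp s_0\exp(\Sigma)$, and Lemma 5.2 applies. Since $u_1,u_2\to0$ as $B\to\infty$,

$$E,E'\asymp(m/s)^2,\qquad \gamma_1,\gamma_2\asymp(m/s)^p.$$

Thus (5.8) becomes

$$\Sigma'-\Sigma=-\eta+\Theta\big(\eta\exp(-p_0\Sigma)\big)+O(\eta^2),$$

where the constants in $\Theta$ do not depend on $K_1,K_2,\eta$. This increment is positive if $\Sigma\le1-K_1$, negative if $\Sigma\ge K_1-1$, and at most $1$ in modulus. So $|\Sigma'|\le K_1$.

The error term in (5.7) is $O(\eta)$ with a constant independent of $K_2$, so $|X'|\le K_2\eta$. Also $E'=O(\eta)\le\omega$, and Lemma 5.2 preserves the last condition. This proves the claim. Consequently $\alpha\asymp ds^2m^p=O(m^{p+2})=O(B^{-\nu})$. □

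**Lemma 5.4.** *Let $d=B^{-\nu_0}$ and $c=2-4d$, with $B$ large. Then*

$$z^TPz\ge(1-O(d))(e^Tz)^2+\tfrac d2\|z\|^2. \tag{5.10}$$

*Start the block with $X=0$, $E=d^{\max\{1,\,2/p-1\}}$ and $u_3=m^2$. For as long as (H) holds, the first $\Omega(1/d)$ exact steps have size $O(d)$.*

*Proof.* The coefficient of $\|y\|^2$ in (5.2) is at least $d$, which gives (5.10).

We have $d=m^{(p+2)/3}$ if $p\ge1$, and $d=m^{p^2}$ if $p\le1$. In both cases, (5.6) shows that $E$, $(dE)^{p/2}$ and $\hat\alpha$ are $O(d)$. This remains true while $s$ is within a factor $2$ of its initial value and $|\log(u_3/m^2)|\le K$.

By Lemma 5.2 and (5.5), each step then preserves the condition on $u_3$, increases $|X|$ by at most $O(d)$, and changes $\log s$ by $O(d)$. The hypotheses therefore persist for $\Omega(1/d)$ steps. □

**Theorem 5.1.** *Fix $p>0$, $\tau\ge1$ and $n\ge4$. As $B\to\infty$,*

$$\mathcal I_{n,\kappa}(B)=\Theta(B^\nu)\quad\text{for every fixed }\kappa>0,\qquad \mathcal I_{n,0}(B)=\Omega(B^{\nu_0}).$$

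*For $\kappa>0$, one problem serves for all large $B$, and only the starting point varies.*

*Proof.* Take $M=\operatorname{diag}(P,I)$, $N=I$ and $q=0$. For $\kappa>0$, start the block as in Lemma 5.3, with $d,\eta$ small enough for Lemma 5.1. For $\kappa=0$, start it as in Lemma 5.4. Put $z_4=w_4=\sqrt B$, and $z_i=w_i=1$ for $i>4$. Initially $\Psi\sim B$, and the coordinates $i>4$ never move.

A step multiplies $v_4$ by $1-\alpha h'(u_4)$. Hence (H) holds, and $\Psi>\tau$, while $u_4\ge B/2$. The product $u_4$ cannot fall below $B/2$ until the step sizes sum to $\Omega(1)$. The two lemmas now give the lower bounds, and Theorem 4.1 gives the upper bound. □

### 5.3. Starting on the central path

**Theorem 5.2.** *Fix $p>0$, $\tau\ge1$ and $n\ge46$. As $R\to\infty$,*

$$\mathcal U_{n,\kappa}(R)=\Theta(R^\nu)\quad\text{for every fixed }\kappa>0,\qquad \mathcal U_{n,0}(R)=\Omega(R^{\nu_0}).$$

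*The lower bounds are attained by problems that depend on $R$, with the update made at a $\mu$-center.*

*Proof.* The upper bound follows from (2.4) and Theorem 4.1. For the lower bounds we construct points $x^{(0)},x^{(1)},x^{(2)}$ such that:

- all products at $x^{(0)}$ equal $R$;
- they are joined by exact steps of sizes $\alpha_1=3/4$ and $\alpha_2=13/20$;
- at $x^{(2)}$ the block is at the starting point of Lemma 5.3 if $\kappa>0$, or of Lemma 5.4 if $\kappa=0$.

We choose the points first and the block rows of the matrix afterwards.

*Step 1: scalar coordinates.* Every coordinate outside the block has an equation $w_i=z_i+q_i$. With $\varrho=z_i/w_i$, a step acts by

$$\frac{z_i^+}{z_i}=1-\frac{2\alpha h'(u_i)}{1+\varrho},\qquad \frac{w_i^+}{w_i}=1-\frac{2\alpha h'(u_i)\varrho}{1+\varrho}. \tag{5.11}$$

Since its initial product is $R$, such a coordinate is specified by its initial ratio $\varrho$.

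Give coordinate $4$ the ratio $1$, and let $B\sim(7/80)^2R$ be its product after the two steps.

In the limit $R\to\infty$, the first step maps a ratio $\varrho$ to $\varrho(2\varrho-1)/(2-\varrho)$. This map is increasing on $[1/2,1]$, and it sends $1/2$ to $0$ and $3/4$ to $3/10$. The second step sends $z_i$ to zero precisely when the ratio is $3/10$.

Fix a small $u_*>0$. By continuity there are intervals $I_1,I_2$ of initial ratios, shrinking to $1/2$ and $3/4$ respectively, with the following property. On $I_j$, the product after step $j$ lies in $[u_*,1]$, and it equals $u_*$ and $1$ at the two ends.

For $j=1,2$, introduce 20 identical *carriers* of type $j$, whose product after step $j$ is exactly $1$. They never move again. Introduce also one *brake* of type $j$, with a ratio in $I_j$ to be chosen. This makes 46 coordinates in all. If $n>46$, add copies of a carrier of type 1, and omit them from the coupling in Step 4.

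*Step 2: the block.* Define $(z^{(2)},w^{(2)})$ from $B$ by the relevant lemma. In both lemmas, $E$ is as small as we wish, and substitution of the parameters in (5.6) gives

$$s^2=o(dB),\qquad \sqrt B\,\min_i\{z_i^{(2)},w_i^{(2)}\}\asymp m^{-p}\sqrt E\to\infty. \tag{5.12}$$

Put $z^{(0)}=\frac13\sqrt R\,e$ and $w^{(0)}=3\sqrt R\,e$. For $w_i^{(1)}\in[w_i^{(2)},2w_i^{(2)}]$, define $z_i^{(1)}\sim\sqrt R/6$ by (2.3) for the first step. By (5.12), $u_i^{(1)}\to\infty$. Equation (2.3) for the second step then reads

$$w_i^{(2)}/w_i^{(1)}=7/10+o(1),$$

and it has a solution by continuity.

*Step 3: the two line searches.* Let $F_j$ be the proximity along the $j$-th line, and let a dot denote differentiation in $\alpha$. Near $\alpha_j$, the brake of type $j$ has $\dot u=-\Theta(R)$. The feasible interval therefore ends at $\alpha_j+O(1/R)$. By (5.12), the block variables change only by factors $1+o(1)$ within $O(1/R)$ of $\alpha_j$.

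All products are nonincreasing along both lines, except that of the first brake in step 2, which contributes $O(1)$ to $F_2'$. Coordinate $4$ contributes $-\Theta(R)$ to $F_j'$. The block contributes a negative amount to $F_1'$. Its contribution to $F_2'$ is at most

$$O\big(m^{-p}\sqrt R/(ds)\big)=O(R\sqrt E).$$

Hence $F_j'<0$ as long as the product of brake $j$ is at least $1$.

At $\alpha_j$, the coordinates other than brake $j$ contribute $-\Theta(R)$ in total. Brake $j$ contributes $0$ at one end of $I_j$ and $\Omega(u_*^{-1-p/2}R)$ at the other. For small $u_*$, the number $F_j'(\alpha_j)$ therefore has opposite signs on the two corresponding sides of $I_1\times I_2$. The Poincaré–Miranda theorem gives brake ratios with $F_1'(\alpha_1)=F_2'(\alpha_2)=0$.

To see that these are the unique global minimizers, consider the interval where the product of brake $j$ is at most $1$. A coordinate contributes $h''\dot u^2+h'\ddot u$ to $F_j''$, with $\dot u,\ddot u=O(R)$. On this interval:

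- Brake $j$ contributes $\Omega(R^2)$, by Lemma 3.1(3),(5).
- So do the carriers of type $j$, whose products are at most $2+o(1)$.
- Any coordinate with $u\le1$ contributes a nonnegative amount, since $\psi$ is convex and decreasing there and $\sqrt{zw}$ is concave.
- Every remaining coordinate has $u\ge1$, and either $u\to\infty$ or $\dot u=o(R)$. It contributes $o(R^2)$.

Thus $F_j$ is strictly convex on this interval, and $\alpha_j$ is its unique global minimizer.

*Step 4: the matrix.* Let $\zeta_j$ be the mean of $z_i$ over the 20 carriers of type $j$, minus its value at $x^{(2)}$. On the block, impose

$$w=Pz+\zeta_1\beta_1+\zeta_2\beta_2,\qquad \beta_1,\beta_2\in\mathbb R^3.$$

This holds at $x^{(2)}$. The vector $(\zeta_1,\zeta_2)/\sqrt R$ tends to $(1/\sqrt2,\sqrt3/2)$ at $x^{(0)}$, and to $(0,\sqrt3/14)$ at $x^{(1)}$. So there are unique $\beta_1,\beta_2$ for which the equation holds at these two points as well.

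Each $\beta_j$ is a multiple of $e$ plus $O(s/\sqrt R)$. As $R\to\infty$ and $(d,c)\to(0,2)$, the values of $(w-Pz)/\sqrt R$ at the two points tend to $2e$ and $-e/2$. Hence

$$\beta_1\to\frac{11}{\sqrt2}\,e,\qquad \beta_2\to-\frac7{\sqrt3}\,e.$$

The problem therefore has $N=I$ and

$$M=\begin{pmatrix}P&eg^T+O(s/\sqrt R)\\0&I\end{pmatrix},\qquad \|g\|^2\to\frac1{20}\Big(\frac{121}2+\frac{49}3\Big)<4.$$

The limiting matrix has positive principal minors. Its quadratic form at $(z,\tilde z)$ is

$$(e^Tz)^2+(e^Tz)(g^T\tilde z)+\|\tilde z\|^2\ge0.$$

For $\kappa>0$, Lemma 5.1 now gives (1.2).

For $\kappa=0$, (5.10) bounds the quadratic form of $M$ from below by

$$\tfrac d2\|z\|^2+\Omega(\|\tilde z\|^2)-O(s/\sqrt R)\|z\|\|\tilde z\|.$$

This is nonnegative by (5.12).

*Step 5: conclusion.* The point $x^{(0)}$ is the $R$-center. After the update to $\mu=1$, the algorithm visits $x^{(1)}$ and $x^{(2)}$, by (2.3) and Step 3. From then on $\zeta_1=\zeta_2=0$.

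By (5.11), a small step changes the product of a brake by $O(\alpha)$ in the direction of $1$. These products thus stay in a fixed compact subset of $(0,\infty)$, and the brakes contribute $O(1)$ to $F'$ on $[0,1/4]$. So (H) holds while $u_4\ge B/2$. The count in Theorem 5.1 applies, with $B\asymp R$. □

Table 1 summarizes the results.

| Step rule | Class | Worst-case steps after one update from a $\mu$-center |
|---|---|---|
| Exact line search | any fixed $\kappa>0$ | $\Theta(R^\nu)$ |
| Exact line search | $\kappa=0$ | between $\Omega(R^{\nu_0})$ and $O(R^{\nu-a(n,p)})$ |
| Proposition 4.1 | any fixed $\kappa\ge0$ | $O(\log^2R)$ |

Table 1. Fixed $p>0$, $\tau\ge1$ and $n\ge46$, with $R\to\infty$.

**Comments.**

- The exponent $\nu$ of [9] is sharp in every fixed dimension $n\ge4$ exactly when the class contains non-monotone problems.
- On the examples of Theorem 5.2, exact line search needs exponentially many steps in $\log R$, whereas the rule of Proposition 4.1 needs polynomially many.
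- The results are asymptotic in $R$. They do not conflict with polynomial bounds for fixed $\theta$, or with the experiments of [9], which use $\theta\le0.9$ and another step rule.

## 6. Conclusions and further research

For the kernel (1.3) with exact line search, a very large update can cost a power of $1/(1-\theta)$ in fixed dimension. For $n\ge46$, every positive $\kappa$ gives the full exponent $\nu$. In the monotone case the small products are forced to grow, and the exponent is strictly smaller.

We have not determined the exact monotone exponent. Our saving $a(n,p)$ is exponentially small in $n$, and we do not know whether the true exponent tends to $\nu$ as $n\to\infty$. The dimension 46 has not been optimized. It would also be interesting to know whether a power lower bound from the central path holds for linear optimization in fixed dimension.
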